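\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\lb}{\bar{\lambda}}

\title{A short proof of the closed-form portfolio solution\\
under the Heston--Nandi GARCH model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{EGZ} on optimal
investment under the Heston--Nandi GARCH(1,1) model. As in their work, the
investor has power utility with a negative exponent, and log wealth follows a
second-order approximation of the self-financing condition. We write the log
return of each period as the best return in hindsight minus a squared forecast
error. The theorem then follows from one identity between quadratic
polynomials, which does not involve the investor's decision, and from the
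inequality $e^x\geq 1+x$. The optimal proportion appears as a weighted average
of three fixed numbers. The same identity shows that the positivity condition
assumed in the original theorem always holds in this setting, and it proves a
monotonicity property that was observed there numerically.
\end{abstract}

\section{Introduction}

Explicit solutions have guided the study of multi-period portfolio choice since
\citet{Mossin}, \citet{Samuelson} and \citet{Merton}. Once the variance of the
risky asset is random, most such solutions belong to continuous time, a standard
example being that of \citet{Kraft} for Heston's model. In discrete time,
\citet[Theorem~2]{EGZ} found the value function, the optimal strategy and the
optimal wealth under the GARCH model of \citet{HN} (HN-GARCH). Their investor
has constant relative risk aversion (CRRA) greater than one, and they use an
approximation of the log-wealth dynamics.

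A line of research has grown from this result. It covers general affine GARCH
models \citep{ESZ21}, consumption \citep{ESZ24} and several assets
\citep{EYZ,Jha}. These papers enlarge the scope of the theorem, and the most
direct proof of the HN-GARCH case that we know of is still the original one. It
uses dynamic programming: in each period the expected continuation value is
computed as a function of the portfolio weight and is then optimized. For this
computation the coefficients must satisfy a positivity condition, which the
theorem takes as a hypothesis.

Our proof draws on ideas from other parts of the literature. To certify a
strategy by a process that is a martingale for it, and drifts in one direction
for all others, is the martingale optimality principle; see \citet{HIM} for its
use in utility maximization. \citet{DP} solve control problems directly by
completing squares. In linear Gaussian control with an exponential criterion,
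\citet{Whittle} replaces integration over the noise by the extremization of a
quadratic form. Expanding log wealth around the best portfolio in hindsight is
familiar from the theory of universal portfolios \citep{Cover,Jamshidian}. What
we add is the observation that, in the HN-GARCH problem, this expansion
separates the decision from all other terms, and that the remaining terms form
a sum of squares.

The formulas proved below are those of \citet{EGZ}. Within their setting
(approximate wealth dynamics, utility exponent $\gamma<0$), we contribute the
following:
\begin{enumerate}
\item We prove their theorem in full, over all adapted strategies, from one
quadratic identity and $e^x\geq1+x$. The expected utility of a competing
strategy is never computed, and no first- or second-order condition is needed.

\item The identity shows that their hypothesis $1-2\alpha E^*_{t,T}>0$ is
always satisfied, so that it can be dropped.

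\item The identity also shows that $E^*_{t,T}$ is nondecreasing in $t$. They
report this from numerical experiments and assume it in their Lemma~3.
\end{enumerate}

Section~\ref{sec:setting} describes the model and the change of variable on
which the proof rests. Section~\ref{sec:solution} states the results and
compares the two proofs, and Section~\ref{sec:conclusion} concludes. The proofs
are in Appendix~\ref{app:proofs} and use no result from the works cited.

\section{Mathematical setting and idea of the proof}\label{sec:setting}

We work on a probability space with a filtration $(\mathcal F_t)_{t=0}^T$ and
write $\mathbb E_t$ for expectation given $\mathcal F_t$. Each innovation $z_t$
is standard normal, $\mathcal F_t$-measurable and independent of
$\mathcal F_{t-1}$. In the HN-GARCH model the log price $X_t$ and its
conditional variance $h_t$ satisfy
\begin{equation}\label{eq:model}
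X_t=X_{t-1}+r+\lambda h_t+\sqrt{h_t}\,z_t,\qquad
h_{t+1}=\omega+\beta h_t+\alpha\bigl(z_t-\theta\sqrt{h_t}\bigr)^2 .
\end{equation}
Here $r,\lambda,\theta$ are real, $\omega,\alpha,\beta$ are nonnegative and not
all zero, and $h_1>0$ is known at time $0$. Hence $h_{t+1}$ is
$\mathcal F_t$-measurable and almost surely positive. Stationarity is not
required. We put $\lb=\lambda+\frac12$.

A strategy is any real-valued adapted process $(\pi_t)_{t=0}^{T-1}$, where
$\pi_t$ is the fraction of wealth held in the risky asset. Following
\citet{EGZ}, log wealth starts at $W_0=w_0$ and obeys
\begin{equation}\label{eq:wealth}
W_{t+1}=W_t+r+\Bigl(\lb\pi_t-\tfrac12\pi_t^2\Bigr)h_{t+1}
+\pi_t\sqrt{h_{t+1}}\,z_{t+1}.
\end{equation}
This is their second-order approximation of the self-financing condition. Like
their theorem, our results are exact statements about \eqref{eq:wealth}. For a
fixed $\gamma<0$, the problem at time $t$ is
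\begin{equation}\label{eq:problem}
\max_{\pi_t,\dots,\pi_{T-1}}\;
\mathbb E_t\Bigl[\frac1\gamma\,e^{\gamma W_T}\Bigr].
\end{equation}
Utility is negative, so this expectation exists for every strategy, possibly
with the value $-\infty$.

Our approach is to describe the randomness of a period by
\[
p_{t+1}=\lb+\frac{z_{t+1}}{\sqrt{h_{t+1}}} .
\]
Write $h=h_{t+1}$ and $p=p_{t+1}$. Substituting $z_{t+1}=\sqrt h\,(p-\lb)$ in
\eqref{eq:wealth} and \eqref{eq:model} gives
\begin{equation}\label{eq:hindsight}
W_{t+1}-W_t=r+\frac h2\bigl[p^2-(p-\pi_t)^2\bigr],\qquad
h_{t+2}=\omega+h\bigl[\beta+\alpha(p-\lb-\theta)^2\bigr],
\end{equation}
and the density of $p_{t+1}$ given $\mathcal F_t$ is
\begin{equation}\label{eq:density}
p\longmapsto c\,\sqrt h\,\exp\Bigl\{-\frac h2(p-\lb)^2\Bigr\},
\end{equation}
where $c$ is the normalizing constant of the standard normal density.

By \eqref{eq:hindsight}, $p$ is the weight that would have been best in
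hindsight. The investor's choice $\pi_t$ is a forecast of $p$, and it enters
only through the squared error $(p-\pi_t)^2$. Set this error aside and multiply
the three other factors that depend on $p$: the one from $e^{\gamma W_{t+1}}$,
the density \eqref{eq:density}, and a continuation factor $e^{Eh_{t+2}}$. The
product is proportional to $e^{-hq_E(p)/2}$, where
\begin{equation}\label{eq:q}
q_E(p)=-\gamma p^2+(p-\lb)^2-2E\bigl[\beta+\alpha(p-\lb-\theta)^2\bigr].
\end{equation}
For $E\leq0$ every term of $q_E$ is nonnegative, and $e^{-hq_E/2}$ is a Gaussian
bell. The proof consists in locating its center and checking that the center is
the best forecast.

\section{Solution of the portfolio problem}\label{sec:solution}

Subsection~\ref{sec:main} contains the theorem and a consequence of its proof.
Subsection~\ref{sec:compare} explains which steps of the original argument are
no longer needed.

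\subsection{Main results}\label{sec:main}

The following is Theorem~2 of \citet{EGZ}, with their hypothesis
$1-2\alpha E^*_{t,T}>0$ turned into a conclusion and with uniqueness made
explicit.

\begin{thm}\label{thm:main}
Consider problem \eqref{eq:problem} in the setting of
Section~\ref{sec:setting}, with $\gamma<0$ and log wealth given by
\eqref{eq:wealth}. Starting from $D_{T,T}=E^*_{T,T}=0$, define for
$t=T-1,\dots,0$
\begin{align}
\pi^*_t&=\frac{\lb-2\alpha(\lb+\theta)E^*_{t+1,T}}
{1-2\alpha E^*_{t+1,T}-\gamma},\label{eq:pi}\\
E^*_{t,T}&=(\beta+\alpha\theta^2)E^*_{t+1,T}
+\frac{\bigl(\gamma\pi^*_t-2\alpha\theta E^*_{t+1,T}\bigr)^2}
{2\bigl(1-2\alpha E^*_{t+1,T}\bigr)}
+\gamma\Bigl(\lb\pi^*_t-\tfrac12(\pi^*_t)^2\Bigr),\label{eq:E}\\
D_{t,T}&=D_{t+1,T}+\omega E^*_{t+1,T}+\gamma r
-\log\sqrt{1-2\alpha E^*_{t+1,T}}\,.\label{eq:D}
\end{align}
These recursions are well defined, and for every $t\in\{0,\dots,T\}$:
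\begin{itemize}
\item $E^*_{t,T}\leq0$, so that $1-2\alpha E^*_{t,T}\geq1$;

\item the maximum in \eqref{eq:problem} is attained and equals
\begin{equation}\label{eq:value}
\Phi_t(W_t,h_{t+1})=\frac1\gamma
\exp\bigl\{D_{t,T}+\gamma W_t+E^*_{t,T}h_{t+1}\bigr\};
\end{equation}

\item a strategy attains it if and only if $\pi_s=\pi^*_s$ almost surely for
$s=t,\dots,T-1$;

\item the log wealth generated by $\pi^*$ is
\begin{equation}\label{eq:optwealth}
W^*_t=w_0+rt
+\sum_{s=0}^{t-1}\Bigl(\lb\pi^*_s-\tfrac12(\pi^*_s)^2\Bigr)h_{s+1}
+\sum_{s=0}^{t-1}\pi^*_s\sqrt{h_{s+1}}\,z_{s+1}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

Formula \eqref{eq:pi} can be read off from \eqref{eq:q}. It is the average of
the three centers
\[
0,\qquad \lb,\qquad \lb+\theta
\qquad\text{with weights}\qquad
-\gamma,\qquad 1,\qquad -2\alpha E^*_{t+1,T}.
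\]
Risk aversion pulls the investor toward cash, the law of returns pulls toward
the growth-optimal weight $\lb$, and hedging pulls toward the outcome
$p=\lb+\theta$ at which the next variance is smallest. The strategy is
deterministic because $h$ multiplies all three squares alike. This description
also determines how the solution changes over time.

\begin{cor}\label{cor:mono}
Under the assumptions of Theorem~\ref{thm:main},
$E^*_{0,T}\leq E^*_{1,T}\leq\dots\leq E^*_{T,T}=0$. Moreover,
\begin{equation}\label{eq:hedge}
\pi^*_t=\frac{\lb}{1-\gamma}
+\kappa_t\Bigl(\lb+\theta-\frac{\lb}{1-\gamma}\Bigr),\qquad
\kappa_t=\frac{-2\alpha E^*_{t+1,T}}{1-\gamma-2\alpha E^*_{t+1,T}},
\end{equation}
where $1>\kappa_0\geq\kappa_1\geq\dots\geq\kappa_{T-1}=0$.
\end{cor}

\begin{proof}
This is also proved in Appendix~\ref{app:proofs}.
\end{proof}

Thus $\pi^*_t$ moves monotonically to Merton's weight $\lb/(1-\gamma)$ as the
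horizon approaches. If $\lb\geq0$ and $\theta\geq0$, it never lies below that
weight.

\subsection{Comparison with the original proof}\label{sec:compare}

The proof in \citet{EGZ} invokes Bellman's principle on a class of value
functions, solves the last period separately, and then runs a backward
induction. Some of this could be shortened without changing the method. At its
core, however, are three separate tasks:
\begin{enumerate}
\item[(i)] compute the expected continuation value for an arbitrary weight,
using the formula for $\mathbb E[\exp(az^2+bz)]$ with $b$ depending on the
weight;
\item[(ii)] optimize the resulting expression through first- and second-order
conditions;
\item[(iii)] ensure $1-2\alpha E^*_{t,T}>0$, which both (i) and (ii) use and
which is left as an assumption.
\end{enumerate}
In effect a square is completed twice, first in the innovation and then in the
weight, and the resulting recursion \eqref{eq:E} has terms of both signs.

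Here a square is completed once, in the polynomial $q_E$, which contains
neither the weight nor the state. Its vertex is $\pi^*_t$ and its minimum is
$-2E^*_{t,T}$. Task (iii) is then settled by $q_E\geq0$. Tasks (i) and (ii) are
replaced by $e^x\geq1+x$ together with two facts about a centered normal
density: it has mass one and mean zero.

\section{Conclusion}\label{sec:conclusion}

Under the approximate wealth dynamics of \citet{EGZ}, a CRRA investor with
$\gamma<0$ in the HN-GARCH model is forecasting the weight that will be best in
hindsight. The optimal forecast minimizes a sum of three squares, and the
minimum gives the variance coefficient of the value function. This yields a
short proof of their theorem, removes its positivity hypothesis, and shows that
the hedging demand is monotone in the horizon. The argument uses the normality
of the innovations, and we make no claim about non-Gaussian affine GARCH models
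or about the exact self-financing dynamics.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
For $t<T$ abbreviate $E=E^*_{t+1,T}$ and $a=1-2\alpha E$.

\medskip
\noindent\textit{Step 1: the quadratic identity.}
Suppose $E\leq0$, as is the case for $t=T-1$. Then $a\geq1$, so
\eqref{eq:pi}--\eqref{eq:D} are defined at $t$. We claim that
\begin{equation}\label{eq:square}
q_E(p)=(a-\gamma)(p-\pi^*_t)^2-2E^*_{t,T}\qquad\text{for all }p\in\mathbb R.
\end{equation}
On both sides the coefficient of $p^2$ is $a-\gamma$, and the coefficients of
$p$ agree by \eqref{eq:pi}. It remains to compare one value. Equation
\eqref{eq:pi} can be written as $\gamma\pi^*_t-2\alpha\theta E=a(\pi^*_t-\lb)$,
which turns \eqref{eq:E} into
\[
2E^*_{t,T}=2(\beta+\alpha\theta^2)E+\gamma\lb^2+(a-\gamma)(\pi^*_t-\lb)^2 .
\]
This is \eqref{eq:square} at $p=\lb$, so the claim holds. In particular
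$-2E^*_{t,T}=q_E(\pi^*_t)\geq0$. The assumption $E\leq0$ therefore passes from
each period to the one before it, and both $E^*_{t,T}\leq0$ and
\eqref{eq:square} hold for all $t<T$.

\medskip
\noindent\textit{Step 2: the center is the best forecast.}
Take any strategy and put
\[
M_t=\exp\bigl\{D_{t,T}+\gamma W_t+E^*_{t,T}h_{t+1}\bigr\},\qquad
\delta_t=\pi_t-\pi^*_t,\qquad h=h_{t+1}.
\]
These are $\mathcal F_t$-measurable, and $M_T=e^{\gamma W_T}$. Let
$n(u)=c\sqrt{ah}\,e^{-ahu^2/2}$, a centered normal density. Then
\begin{align*}
\frac{\mathbb E_t[M_{t+1}]}{M_t}
&=c\sqrt{ah}\int_{\mathbb R}
\exp\Bigl\{-\frac h2\bigl[q_E(p)+2E^*_{t,T}+\gamma(p-\pi_t)^2\bigr]\Bigr\}\,dp
&&\text{by \eqref{eq:hindsight}, \eqref{eq:density}, \eqref{eq:D}}\\
&=\int_{\mathbb R}
\exp\Bigl\{\gamma h\bigl(\delta_tu-\tfrac12\delta_t^2\bigr)\Bigr\}\,n(u)\,du
&&\text{by \eqref{eq:square}, }u=p-\pi^*_t\\
&\geq1+\tfrac12|\gamma|\,h\,\delta_t^2
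&&\text{by }e^x\geq1+x,
\end{align*}
with equality if $\delta_t=0$. The tower property, which needs no integrability
for nonnegative variables, now gives
\[
\mathbb E_t\bigl[e^{\gamma W_T}\bigr]\;\geq\;
M_t+\frac{|\gamma|}{2}\sum_{s=t}^{T-1}
\mathbb E_t\bigl[M_s\,h_{s+1}\,\delta_s^2\bigr],
\]
with equality if $\delta_t=\dots=\delta_{T-1}=0$. Since $M_sh_{s+1}>0$, we have
$\mathbb E_t[e^{\gamma W_T}]\geq M_t$, and the two sides are almost surely equal
exactly when $\delta_t,\dots,\delta_{T-1}$ vanish almost surely. Dividing by
$\gamma<0$ proves the second and third statements. Summing \eqref{eq:wealth}
with $\pi=\pi^*$ gives \eqref{eq:optwealth}.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:mono}.}
By \eqref{eq:square}, $E^*_{t,T}=F(E^*_{t+1,T})$, where
$F(E)=-\frac12\min_pq_E(p)$ for $E\leq0$. For fixed $p$, the value $q_E(p)$ is
nonincreasing in $E$, so $F$ is nondecreasing. Applying $F$ repeatedly to
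$E^*_{T-1,T}\leq0=E^*_{T,T}$ gives the first claim. Formula \eqref{eq:hedge} is
a rearrangement of \eqref{eq:pi}. The ordering of the $\kappa_t$ follows because
$x\mapsto x/(1-\gamma+x)$ is an increasing map from $[0,\infty)$ to $[0,1)$ that
vanishes at $0$.\hfill$\square$

\end{document}
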